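# A Bifactor Approximation Scheme and a Ratio Below Three for the Multistage Facility Location Problem on a Tree-Like Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uncapacitated $k$-stage facility location problem on a tree, where the unit transportation cost at every stage is the path length and $k$ is part of the input. For every fixed $\varepsilon>0$ we construct a deterministic polynomial algorithm whose solution costs at most $\gamma(\varepsilon)F^*+(1+\varepsilon)C^*$. Here $F^*$ and $C^*$ are the opening and transportation costs of any feasible solution, and $\gamma(\varepsilon)$ depends neither on $k$ nor on the tree. As a consequence, the problem on trees has a polynomial algorithm with ratio $3-\delta_0$ for an absolute, very small constant $\delta_0>0$. The best ratio previously known for unbounded $k$ was 3.

**Keywords:** Multistage facility location problem · Tree-like network · Arbitrary number of stages · Polynomial-time approximation algorithm

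## 1 Introduction

In a multistage location problem a product goes through $k$ kinds of facilities in a prescribed order before it reaches a customer. One chooses the facilities to open so as to minimize the sum of the opening and transportation costs. A survey is given in [16]. In general metrics even one stage is NP-hard, and research has followed two directions.

1. *Exact algorithms for special networks.* On a path the problem is polynomial for any number of stages [10]. On a tree it is polynomial for one stage [14]. With $n$ customers and at most $m$ sites per stage, two stages on a tree take time $O(nm^3)$ [11], and Gimadi and Shevyakov [12] give the bound $O(nm^6)$ for three. They close with the question of polynomial solvability on trees for an arbitrary number of stages.

2. *Approximation algorithms for general metrics.* Aardal, Chudak and Shmoys [1] obtained the ratio 3 for arbitrary $k$. Ageev, Ye and Zhang [2] obtained 3.27 combinatorially. Smaller ratios are known for each fixed $k$ [5,6], but they tend to 3, and the running time is exponential in $k$. A ratio below 1.61 is impossible under a standard complexity assumption [15].

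To our knowledge, no polynomial algorithm with a constant ratio below 3 has been published for unbounded $k$, even on trees.

In this article we address the approximate form of the question of [12]. On any tree and for any number of stages, we bring the factor on the transportation cost down to $1+\varepsilon$ in polynomial time, for each fixed $\varepsilon$. The factor on the opening cost depends only on $\varepsilon$. This gives a ratio below 3 for the total cost. We do not decide exact solvability, and we do not obtain a $(1+\varepsilon)$-approximation of the total cost. Our constants are far too large for computation.

The difficulty is the amount of information that crosses a node. For each of many delivery prices, a dynamic program would have to record which stage of the product is available there. We avoid recording this. For a given budget we buy a constant number of partial plans that together match every plan of that budget at most of the places to be supplied. The stages then no longer have to be guessed. Finding the partial plans is a much smaller problem of the same kind, and the recursion has constant depth.

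The partial plans form an approximately stable committee, or Condorcet winning set, in the sense of social choice [7,8,13]. The existence of small committees and the use of multiplicative weights to find them come from that work. We prove the version we need, in which candidates are accessible only through an approximate oracle. We also use the subset recursion of [9], portals in the spirit of [3], and the path reduction of [2].

## 2 The General Formulation and Definitions

Let $G=(N,E)$ be a tree with positive edge lengths; edges of length zero can be contracted. All data are rational. A *point* is a node or an interior point of an edge, and $c(x,y)$ is the distance between points. Node $j$ has demand $b_j\ge0$. The nodes with positive demand are the *customers*, and we assume there is at least one.

For $r=1,\dots,k$ a nonempty set $M_r\subseteq N$ is given. A *facility* is a pair $(i,r)$ with $i\in M_r$, and its opening cost is $g_i^r\ge0$. A *plan* is a set $S$ of facilities. It is *feasible* if it contains a facility of every stage. A *route* of $j$ is a sequence $j,i_1,\dots,i_k$ with all $(i_r,r)\in S$. Let $\tau_S(j)$ be the least length of a route. The problem is to minimize $F(S)+C(S)$ over feasible plans, where

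$$F(S)=\sum_{(i,r)\in S}g_i^r,\qquad C(S)=\sum_j b_j\tau_S(j).$$

Shortest routes can be chosen so that two routes with a common facility coincide from there on. So each facility has a single supplier, as required in [12].

A *state* is a pair $(x,r)$ of a point and a *level* $r\in\{1,\dots,k+1\}$. It describes a route that is at $x$ and has visited the stages below $r$. For $r<s$, let $d_S((z,r),(x,s))$ be the least length of a sequence $z,i_r,\dots,i_{s-1},x$ through facilities of $S$ of the indicated stages, or $\infty$ if there is none. For $r\ge s$, let it equal $c(z,x)$.

**Remark 1.** The function $d_S$ satisfies the triangle inequality, since one can concatenate two sequences and skip the unnecessary facilities. Also $d_S((x,r),(x,r'))=0$ for $r\ge r'$. Enlarging $S$ does not increase $d_S$.

**Remark 2.** For a feasible plan, $|\tau_S(j)-\tau_S(j')|\le c(j,j')$.

For a state $o$, put

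$$\lambda_S^o(z,\ell)=\min\{r\mid d_S((z,r),o)\le\ell\},$$

with $\min\emptyset=\infty$. A smaller value means that a more finished product is available at $z$ within length $\ell$.

An instance of the *rooted problem* consists of a root state $o$, a budget $B\ge 0$, a horizon $L>0$ and a set $A$ of *probes*. A probe is a pair $a=(z_a,\ell_a)$ of a point and a length $0\le\ell_a\le L$. It carries a nonnegative nonincreasing reward function $\varphi_a$ on the levels, with $\varphi_a(\infty)=0$. Its weight is $w_a=\varphi_a(1)$, and $W=\sum_a w_a$. The reward of a plan with slack $t$ is

$$R_t(S)=\sum_{a\in A}\varphi_a\bigl(\lambda_S^o(z_a,\ell_a+t)\bigr).$$

Call $S$ a *$(\gamma,\varepsilon)$-solution* if $F(S)\le\gamma B$ and

$$R_{\varepsilon L}(S)\ge R_0(S^*)-\varepsilon W\quad\text{for every plan } S^*\text{ with }F(S^*)\le B. \tag{1}$$

## 3 Main Statements

In all statements the network is a tree, $k$ is part of the input, and the algorithms are deterministic.

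**Theorem 1.** *For every fixed $\varepsilon\in(0,1]$ there are a constant $\gamma(\varepsilon)\ge1$ and a polynomial algorithm that finds a feasible plan $S$ with*

$$F(S)+C(S)\le\gamma(\varepsilon)F(S^*)+(1+\varepsilon)C(S^*)$$

*for every feasible plan $S^*$.*

**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that the multistage location problem on trees has a polynomial algorithm with ratio $3-\delta_0$.*

Both are derived in Section 5 from the following statement, which is proved in Section 4.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1]$ there is a constant $\gamma$ such that a $(\gamma,\varepsilon)$-solution of the rooted problem can be found in polynomial time.*

We first prove three lemmas.

**Lemma 1.** *A $(1,\varepsilon)$-solution can be found in time $3^{|A|}$ times a polynomial in the input length and $1/\varepsilon$.*

*Proof.* Assume $W>0$. Round all distances up to multiples of $\varepsilon L/(k+1)$, obtaining $\hat c$. Round all rewards down to multiples of $\varepsilon W/|A|$.

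Let $f$ be either $o$ or a facility of smaller level, regarded as a state. Let $U(f,p,X,\rho)$ be the least cost of a tree of further facilities supplied by $f$ that gives the probes $X\subseteq A$ rounded reward at least $\rho$, when $f$ is at rounded distance $p\le(1+\varepsilon)L$ from $o$. It is the minimum of the following values:

- $0$, if $\rho=0$;
- $0$, if $X=\{a\}$, $p+\hat c(z_a,f)\le\ell_a+\varepsilon L$, and the rounded reward of $a$ at the level of $f$ is at least $\rho$;
- $U(f,p,X',\rho')+U(f,p,X\setminus X',\rho-\rho')$, for $\emptyset\ne X'\subsetneq X$ and $0\le\rho'\le\rho$;
- the cost of $f'$ plus $U(f',p+\hat c(f,f'),X,\rho)$, for a facility $f'$ one level below $f$.

Return the plan for the largest $\rho$ with $U(o,0,A,\rho)\le B$. The shortest sequences of any $S^*$ can be chosen to form such a tree, and each has at most $k+1$ hops. So rounding costs at most $\varepsilon L$ in each length and $\varepsilon W$ in total reward. ∎

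The next lemma gives one plan that competes with all plans of a given budget simultaneously.

**Lemma 2.** *Let $o,B,L$, a set $A$ of probes without rewards, and a probability distribution $\mu$ on $A$ be given. Let $0<\eta<1$ and $\varepsilon\le\eta/16$. Using $O(\eta^{-2}\log(k+2))$ calls for $(\gamma,\varepsilon)$-solutions on these probes, and additional time polynomial in the input length and $1/\eta$, one can find a plan $K$ with*

$$F(K)\le\lceil(128/\eta)\ln(2/\eta)\rceil\,\gamma B$$

*such that every plan $S^*$ with $F(S^*)\le B$ satisfies*

$$\mu\{a\mid\lambda_K^o(z_a,\ell_a+\varepsilon L)>\lambda_{S^*}^o(z_a,\ell_a)\}\le\eta .$$

*Proof.* Put $\chi=16/\eta$. In round $t$, each probe $a$ holds a distribution on the thresholds $\theta\in\{0,\dots,k+1\}$. Let $p_t^a(r)$ be the probability that $\theta\ge r$. Find a $(\gamma,\varepsilon)$-solution $S_t$ for the rewards $\varphi_a(r)=\mu(a)p_t^a(r)$, whose total weight is at most 1. Put $r_t(a)=\lambda_{S_t}^o(z_a,\ell_a+\varepsilon L)$.

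Give threshold $\theta$ the payoff

$$1-p_t^a(\theta)-\chi\,[r_t(a)\le\theta],$$

where brackets denote an indicator. The expected payoff is at most $\frac12-\chi p_t^a(r_t(a))$, because one of two independent draws is strictly below the other with probability at most $\frac12$.

Update the distributions by multiplicative weights [4]. For any sequence of payoffs in $[-\chi,1]$, after $O(\chi^2\log(k+2))$ rounds the average payoff of each fixed threshold exceeds the average expected payoff by at most $\frac18$. This bound can absorb rounding the payoffs to multiples of $1/100$, which keeps all numbers short.

Let $\bar p^a$ and $q_a$ be the averages of $p_t^a$ and $p_t^a(r_t(a))$ over the rounds. Let $f_a(\theta)$ be the fraction of rounds with $r_t(a)\le\theta$. Then for all $\theta$,

$$1-\bar p^a(\theta)-\chi f_a(\theta)\le\tfrac58-\chi q_a. \tag{2}$$

Taking $\theta=0$ gives $q_a\le1/\chi$.

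Fix $S^*$ and put $r_a=\lambda_{S^*}^o(z_a,\ell_a)$. Averaging (1) over the rounds gives

$$\sum_a\mu(a)\bar p^a(r_a)\le1/\chi+\varepsilon\le\eta/8 .$$

If $r_a<\infty$ and $f_a(r_a)<1/(8\chi)$, then (2) gives $\bar p^a(r_a)\ge\frac14$. Such probes therefore have measure at most $\eta/2$.

Let $\theta_a$ be the least threshold with $f_a(\theta_a)\ge1/(8\chi)$, when one exists. It does not depend on $S^*$. Say that round $t$ covers $a$ if $r_t(a)\le\theta_a$. In any set of probes for which $\theta_a$ exists, some round covers at least a $1/(8\chi)$ fraction of the measure. Hence $\lceil8\chi\ln(2/\eta)\rceil$ greedily chosen rounds leave measure at most $\eta/2$ of these probes uncovered. Let $K$ be the union of their plans.

Outside the two exceptional sets, a probe with $r_a<\infty$ is covered and has $\theta_a\le r_a$. ∎

For the exceptional probes we keep a cheap reserve.

**Lemma 3.** *Given $o$, $B$, $u>0$ and an integer $\bar\ell\ge1$, one can list $O(\bar\ell^{\,3})$ plans of cost at most $2B$, in time polynomial in the input length and $\bar\ell$, with the following property. For every $S^*$ with $F(S^*)\le B$, some listed plan $K'$ satisfies*

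$$d_{S^*}(\alpha,o)\le\ell u\ \Longrightarrow\ d_{K'}(\alpha,o)\le17\ell u$$

*for all states $\alpha$ and all integers $1\le\ell\le\bar\ell$.*

*Proof.* Let $o=(x,s)$ and $I=\lceil\log_2 2\bar\ell\,\rceil$. Enumerate the at most $8^I$ vectors $(B_1,\dots,B_I)$ of nonnegative multiples of $B/I$ with sum at most $2B$.

For each vector put $\theta'_0=s$. For $i=1,\dots,I$, apply Lemma 1 with root $(x,\theta'_{i-1})$, budget $B_i$, the single probe $(x,2^iu)$, horizon $2^iu$ and $\varepsilon=\frac12$. Try each reward function $[r\le\theta]$, and let $\theta'_i$ be the least $\theta$ for which the reward is obtained. The corresponding plan joins $(x,\theta'_i)$ to $(x,\theta'_{i-1})$ within length $2^{i+1}u$. List the union $K'$ of these $I$ plans.

Given $S^*$, put $\theta_0=s$ and $\theta_i=\lambda^o_{S^*}(x,2^iu)$. The intervals of stages $[\theta_i,\theta_{i-1})$ are disjoint. So for some enumerated vector, each $B_i$ is at least the cost of the facilities of $S^*$ in the $i$-th interval. These facilities join $(x,\theta_i)$ to $(x,\theta_{i-1})$ within length $2^iu$. By induction and Remark 1, $\theta'_i\le\theta_i$ for this vector. Hence $d_{K'}((x,\theta_i),o)\le2^{i+2}u$.

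Now let $d_{S^*}((z,r),o)\le\ell u$. Then $c(z,x)\le\ell u$ and $d_{S^*}((x,r),o)\le2\ell u$. Choose $i$ with $2\ell\le2^i<4\ell$. Then $r\ge\theta_i$, so $d_{K'}((z,r),o)\le\ell u+16\ell u$. ∎

Suppose that all probes have the form $(z,\ell u)$ with integer $1\le\ell\le\bar\ell$. Apply Lemma 2 with $L=\bar\ell u$ and $\varepsilon=\min\{\eta/16,1/\bar\ell\}$, and add its plan to each plan of Lemma 3. We call the resulting list a *menu*. Each item costs at most $B$ times a factor depending only on $\gamma$ and $\eta$.

For every $S^*$ with $F(S^*)\le B$, there are an item $K$ and a set of *failed* probes of measure at most $\eta$ such that, for every probe $(z,\ell u)$ and every level $r$,

$$d_{S^*}((z,r),o)\le\ell u\ \Longrightarrow\ d_K((z,r),o)\le\begin{cases}17\ell u&\text{if the probe failed,}\\(\ell+1)u&\text{otherwise.}\end{cases} \tag{3}$$

## 4 Description of the Algorithm

We prove the following statement by induction on $i$.

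**Proposition 1.** *Fix an integer $i\ge0$ and constants $e_0>0$, $\varepsilon\in(0,1]$. There are a constant $\gamma$ and an algorithm that, given an integer $T\ge1$ and a rooted instance with at most $2^{e_0T^i}$ probes, finds a $(\gamma,\varepsilon)$-solution in time $2^{O(T^9)}$ times a polynomial in the input length.*

Theorem 3 follows by taking $i=9$, $e_0=1$ and $T=\lceil(\log_2Z)^{1/9}\rceil$, where $Z$ is the input length. The case $i=0$ is Lemma 1. For the rest of this section let $i\ge1$. Constants may depend on $i,e_0,\varepsilon$, but not on $T$.

### 4.1 Regions

If $B=0$ or $W=0$, open all facilities of cost zero. Otherwise scale the rewards so that $W=1$. Define the constants

$$\delta=\frac1{\lceil2000/\varepsilon^2\rceil},\quad\ell_0=\delta^{-2}+1,\quad\Gamma=\ell_0+3,\quad\Lambda=3^{\ell_0/\delta},\quad\eta_0=\frac1{\Lambda\ell_0^2},$$

and the parameters

$$D=T/\delta,\qquad u=L/D,\qquad\Phi=108D^5,\qquad Q=\lceil(|A|/\delta)^{1/T}\rceil .$$

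Note that $Tu=\delta L$.

Root the tree at the point $x_0$ of $o$. Discard the probes with $c(z_a,x_0)>\ell_a$ or $w_a<\delta/|A|$. This reduces $R_0$ by at most $\delta$. If no probe remains, return the empty plan.

A *grid point* is a point whose depth is a multiple of $u$ and whose subtree contains a remaining probe. The grid points form a tree of height at most $D$, with at most $|A|(D+1)$ vertices. Attach each probe to the lowest grid point at or above it. Let $W(v)$ be the weight of the probes in the subtree of $v$.

We partition the grid into *regions*, beginning with the top $x_0$. The region with top $x$ consists of:

- the *heavy* points, which are the grid points $v$ in the subtree of $x$ with $W(v)\ge W(x)/\Phi$;
- the other grid points $z$ of this subtree that have $W(z)\ge W(x)/Q$ and lie at most $1/\delta$ grid steps below their lowest heavy ancestor $y(z)$.

For a heavy point put $y(z)=z$. A region is connected in the grid. The outside grid points whose parents are in it are the tops of its *child regions*.

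The top $x'$ of a child region has $W(x')<W(x)/\Phi$. Moreover, either $W(x')<W(x)/Q$, or $x'$ is more than $1/\delta$ steps below $x$. Each alternative occurs at most $T$ times on a path from the root. So such a path meets at most $3T$ regions, and

$$\sum_{\text{tops }x}W(x)\le3T. \tag{4}$$

A region has at most $\Phi(D+1)\le2\Phi D$ heavy points. The *territory* $\{z\mid y(z)=y\}$ of a heavy point $y$ has at most $1+Q/\delta$ points.

For a point $z$ of the region, let $\omega(z)$ be the weight of the probes attached to $z$, plus the weights $W(x')$ of the tops $x'$ whose grid parent is $z$. Let $\Omega(y)$ be the sum of $\omega(z)$ over the territory of $y$. Then $\sum_y\Omega(y)=W(x)$.

### 4.2 The recurrence

Put $q=9\Phi D^2$ and $\beta(x)=BW(x)/(Tq)$. Suppose that a plan $K$ has already been bought. An *order* in the region with top $x$ specifies:

- a point $v$ and an integer *price* $0\le P\le60D$;
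- a budget from $\{\beta(x),2\beta(x),\dots,(\Gamma Tq/\delta)\beta(x)\}$;
- the index of a menu item.

The menu is built for this budget, the unit $u$, and the root

$$o'=\bigl(v,\lambda_K^o(v,Pu)\bigr).$$

Executing the order adds the item to $K$. If the level is infinite, nothing is added. We call the probes of these menus *tests*, to distinguish them from $A$. There are two types of order.

**Long order.** Here $v=x$. The tests are $(y,\ell u)$ with $y$ heavy and $1\le\ell\le3D$. Their number is $n_1\le6\Phi D^2$. The order also specifies a nonzero vector of $n_1$ nonnegative integers with sum at most $2n_1$, and $\mu$ is proportional to it. We take $\eta=\delta$ and solve the rooted problems by Lemma 1.

**Short order.** Here $v$ is a heavy point $y$ with $\Omega(y)>0$. The tests are $(z,\ell u)$ with $z$ in the territory of $y$ and $1\le\ell\le\ell_0$. We take

$$\mu(z,\ell u)=\frac{\omega(z)}{\ell_0\Omega(y)},\qquad\eta=\eta_0 .$$

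There are at most $(1+Q/\delta)\ell_0=2^{O(T^{i-1})}$ tests, and the required accuracy is constant. So we solve the rooted problems by the induction hypothesis.

A *list* consists of at most $3D$ long orders followed by at most $6\Phi D^2$ short orders. It thus has at most $q$ orders. Put $\nu=\delta/((\Gamma+3)B)$ and define

$$V(x,K)=\max_{\text{lists}}\Bigl\{R^x(K')-\nu\cdot(\text{sum of the budgets})+\sum_{x'}V(x',K')\Bigr\}. \tag{5}$$

Here $K'$ is obtained from $K$ by executing the list. The term $R^x$ is the part of $R_{\varepsilon L}$ due to the probes attached to the region, and $x'$ ranges over the tops of its child regions. The algorithm evaluates $V(x_0,\emptyset)$ recursively and returns the union $S$ of the items bought by the maximizing lists.

*Running time.* We have $n_1,q=O(T^7)$, and a long order has at most $8^{n_1}$ possible vectors. Every other component of an order has polynomially many values in $T$. So a region has $2^{O(T^8)}$ lists. The recursion has depth at most $3T$, so each region is evaluated $2^{O(T^9)}$ times. The menus are computed within the time allowed by Lemmas 1–3 and the induction hypothesis. This gives the claimed bound.

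*Opening cost.* Empty lists show that $V(x_0,\emptyset)\ge0$, and the total reward is at most 1. So the chosen budgets sum to at most $1/\nu=O(B)$. Each item costs at most a constant times its budget. Hence $F(S)=O(B)$.

Since $R_{\varepsilon L}(S)\ge V(x_0,\emptyset)$, it remains to prove that

$$V(x_0,\emptyset)\ge R_0(S^*)-\varepsilon \tag{6}$$

for every plan $S^*$ with $F(S^*)\le B$. Fix such a plan.

### 4.3 Cutting the plan into pieces

Write $d^*(\alpha)=d_{S^*}(\alpha,o)$. Consider the states at nodes and grid points whose level is at most that of $o$. They form a digraph: one may move along the tree at a fixed level, and each $(i,r)\in S^*$ gives an arc of length zero from $(i,r)$ to $(i,r+1)$. Distances to $o$ in this digraph equal $d^*$.

Fix a tree of shortest paths to $o$, and call its paths *walks*. Two walks that use the same facility coincide from there on.

The *class* of a state $\alpha$ with $d^*(\alpha)<\infty$ is $\lceil d^*(\alpha)/u\rceil$. Let $\langle\alpha\rangle$ be the state of least level that has the same point and the same class.

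For a remaining probe put $r_a=\lambda_{S^*}^o(z_a,\ell_a)$ and $m_a=\varphi_a(r_a)$. We may assume that some $m_a$ is positive, since otherwise (6) is immediate. For each probe with $m_a>0$ we define a *chain* of hubs. A *hub* is a state with one of the labels *exit*, *heavy* or *top*.

The chain starts at the exit hub $\langle(z,r_a)\rangle$, where $z$ is the grid point to which $a$ is attached. The successor $h^+$ of a hub $h$ in the region with top $x$ is defined as follows.

1. Let $h$ be an exit hub at $z$. Follow its walk to the first state $\alpha$ at $y(z)$. If this part has length at most $u/\delta^2$, then $h^+$ is the heavy hub $\langle\alpha\rangle$, and the step is *short*. Otherwise call $h$ *delayed* and apply rule 2.
2. Let $h$ be heavy or delayed. Follow its walk to the first state $\alpha$ at $x$. Then $h^+$ is the top hub $\langle\alpha\rangle$, and the step is *long*. If $x=x_0$, follow the whole walk instead and put $h^+=o$. The chain ends at this top hub.
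3. Let $h=(x,r)$ be a top hub with $x\ne x_0$. Then $h^+$ is the exit hub $\langle(z,r)\rangle$, where $z$ is the grid parent of $x$. This step is a *transfer*.

We consider only hubs that lie on chains. Let $m(h)$ be the sum of $m_a$ over the chains through $h$. Then $m(o)\le1$.

Let $\Delta(h)$ be the class of $h$ minus the class of $h^+$, and put $\kappa(h)=\Delta(h)+2$. In a short or long step, $\Delta(h)\ge0$ and the length followed differs from $\Delta(h)u$ by less than $u$. In a transfer, $\Delta(h)\ge-1$. So $\kappa(h)\ge1$ in all cases.

The chain of $a$ has at most $9T$ hubs and starts in class at most $\ell_a/u+2$. Therefore

$$\sum_{\text{chain of }a}\kappa(h)\le\ell_a/u+20T\le2D. \tag{7}$$

In particular, all classes are at most $2D$. A delayed hub has $\kappa(h)\ge\delta^{-2}$, so a chain has at most $2\delta^2D$ delayed hubs.

Assign a test $(v,\ell(h)u)$ to every short or long step:

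- if $h$ is not delayed, $v$ is its point and $\ell(h)=\Delta(h)+1$;
- if $h$ is delayed at $z$, then $v=y(z)$ and $\ell(h)=\Delta(h)+1+1/\delta$.

For a short step, $\ell(h)\le\ell_0$. Along any chain,

$$\sum\ell(h)\le2D+2\delta D\le3D. \tag{8}$$

So these are indeed tests of short and long orders, respectively.

The *piece* of a heavy or top hub $H$ is the set of steps entering it. It is a short piece in the first case and a long piece in the second. For each test occurring in the piece, select a step with that test whose initial hub has least level. Let $S_H$ consist of the facilities on the walk segments followed in the selected steps. By Remark 1, every step of the piece, with initial level $r$ and test $(v,\ell u)$, satisfies

$$d_{S_H}((v,r),H)\le\ell u. \tag{9}$$

If the selected step is delayed at $z$, the extra term $1/\delta$ pays for moving from $y(z)$ to $z$.

**Lemma 4.** *One can abandon some regions, together with all their descendants, so that:*

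1. *the probes attached to abandoned regions have weight at most $2\delta$;*
2. *the plans $S_H$ of all retained regions have costs summing to at most $\Gamma B$;*
3. *in a retained region with top $x$, these costs sum to at most $\Gamma BW(x)/\delta$.*

*Proof.* First, for each region with top $x$, abandon every grandchild region with top $x''$ such that a selected long step of the former reaches a point at least $u$ below $x''$.

The region has at most $3D$ long pieces, each with at most $6\Phi D^2$ selected steps. Each such step has length at most $2Du$. It travels at least $2u$ between deep visits to different grandchildren, so it causes at most $2D$ of them to be abandoned. Each has $W(x'')<W(x)/\Phi^2$. By (4), the abandoned weight is at most

$$\sum_x\frac{36D^4W(x)}{\Phi}\le\frac{108TD^4}{\Phi}=\delta .$$

Now count the pieces of the remaining regions that contain a fixed facility $f$.

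If $f$ is in a short piece at $y$, then $y$ is a grid ancestor of $f$ within distance $u/\delta^2$. There are at most $\ell_0$ such points. The pair $(f,y)$ determines the piece, because the walk after $f$ is unique.

Likewise, $f$ is in at most one long piece of any region, and the top of that region lies at or above $f$. Let $x_0,x_1,\dots,x_t$ be the tops at or above $f$ of the remaining regions, in order. If $f$ were in a long piece of $x_s$ with $s\le t-3$, it would lie at least $u$ below $x_{s+2}$. That region would then have been abandoned. So $f$ is in at most three long pieces.

Thus the total cost is at most $(\ell_0+3)B=\Gamma B$. Finally, abandon the remaining regions that violate assertion 3. By the bound just proved, their weights $W(x)$ sum to at most $\delta$. ∎

The distribution in a short order depends only on the instance. We must show that it is usually not much smaller than the distribution with which $S^*$ uses the piece.

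Let $W_h$ be $\omega(z)$, $\Omega(y)$ or $W(x)$, according as $h$ is an exit hub at $z$, a heavy hub at $y$ or a top hub at $x$. Put $\rho(h)=m(h)/W_h\in(0,1]$. Call the step from $h$ *irregular* if $\rho(h)>\Lambda\rho(h^+)$.

**Lemma 5.** *The sum of $m(h)$ over the irregular steps is at most $4T/\ell_0$.*

*Proof.* Put $\xi(h)=\rho(h^+)/\rho(h)$ and $\ln^+t=\max\{0,\ln t\}$. We have $\ln^+\xi\le\kappa+\xi e^{-\kappa}$.

Fix a hub $H$. Its predecessors with a given point and label have different classes. So their values of $\kappa$ are different positive integers, and their values of $e^{-\kappa}$ sum to less than 1. The weights $W_h$, taken once for each possible point and label, sum to at most $2W_H$. Hence

$$\sum_{h^+=H}m(h)\xi(h)e^{-\kappa(h)}=m(H)\sum_{h^+=H}\frac{W_h}{W_H}e^{-\kappa(h)}\le2m(H).$$

Summing over $H$ and using (7), we obtain

$$\sum_hm(h)\ln^+\xi(h)\le2D+18T\le3D .$$

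Along a chain, the sum of $\ln(1/\xi)$ telescopes to at most $\ln(1/\rho(o))\le\ln(1/m(o))$. So $\sum_hm(h)\ln(1/\xi(h))\le m(o)\ln(1/m(o))\le1$. Since $\ln^+(1/\xi)=\ln(1/\xi)+\ln^+\xi$, it follows that

$$\sum_hm(h)\ln^+(1/\xi(h))\le4D .$$

In an irregular step, $\ln(1/\xi)>\ln\Lambda\ge\ell_0/\delta$. This proves the lemma. ∎

### 4.4 Replacing the pieces by menu items

We now exhibit lists that prove (6). In abandoned regions use empty lists. In a retained region place one order of the corresponding type for each piece, long pieces first. There are at most $3D$ classes, so the numbers of orders are admissible.

The budget for the piece of $H$ is $F(S_H)$ rounded up to a positive multiple of $\beta(x)$. By Lemma 4 this budget is admissible. By Lemma 4 and (4), all budgets sum to at most $(\Gamma+3)B$. So the total penalty in (5) is at most $\delta$.

In a long piece, the *share* of a test is the fraction of $\sum_{h^+=H}m(h)\ell(h)$ contributed by the steps with that test. Use the vector with entries $\lceil n_1\cdot\text{share}\rceil$. Its sum is at most $2n_1$, so the measure of each test is at least half its share.

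Going down from the root, we define integers $P(h)$ such that $d_K(h,o)\le P(h)u$ for the plan $K$ bought so far. Put $P(o)=0$.

In the order for the piece of $H$, use the price $P(H)$. Its root $o'$ then has level at most that of $H$, and $d_K(o',o)\le P(H)u$. By Remark 1, inequality (9) also holds with $o'$ in place of $H$. Choose the menu item that satisfies (3) for $S_H$, and say that a step *fails* if its test fails. Transfers never fail. For every step we may then put

$$P(h)=P(h^+)+\kappa(h)+\frac2\delta\,[h\text{ is delayed}]+16\,\ell(h)\,[\text{the step fails}]. \tag{10}$$

For short and long steps this follows from (3); a delayed hub also needs the move from $z$ to $y(z)$. For a transfer it follows from $\kappa(h)\ge1$. By (7) and (8), $P(h)\le2D+4\delta D+48D\le60D$. So all prices are admissible.

**Lemma 6.** *The sum of $m(h)\ell(h)$ over the failed steps is at most $13T$.*

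*Proof.* In a long piece, the failed tests have total share at most $2\delta$. By (8), failed long steps contribute at most $2\delta\cdot3D=6T$.

Irregular short steps contribute at most $4T$, by Lemma 5.

Consider a short step that is not irregular, from $h$ at $z$ to $H$ at $y$. Then

$$m(h)\le\Lambda m(H)\frac{\omega(z)}{\Omega(y)}=\Lambda\ell_0\,m(H)\,\mu(z,\ell(h)u).$$

Different steps of a short piece have different tests. So the failed steps of this kind entering $H$ contribute at most $\Lambda\ell_0^2\eta_0\,m(H)=m(H)$. A chain has at most $3T$ heavy hubs, so these contributions total at most $3T$. ∎

Let $a$ be a probe with $m_a>0$ attached to a retained region. Let $X_a$ be $16u$ times the sum of $\ell(h)$ over the failed steps of its chain. By (7) and (10), the plan $K'$ of its region satisfies

$$d_{K'}((z_a,r_a),o)\le u+(\ell_a+20Tu)+4\delta Du+X_a\le\ell_a+25\delta L+X_a .$$

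Since $25\delta\le\varepsilon/2$, the probe receives reward at least $m_a$ in (5) unless $X_a>\varepsilon L/2$.

By Lemma 6, $\sum_am_aX_a\le208\delta L$. So the probes with $X_a>\varepsilon L/2$ account for reward at most $416\delta/\varepsilon$. Discarded probes, abandoned regions and the penalty cost at most $4\delta$ more. As $416\delta/\varepsilon+4\delta\le\varepsilon$, inequality (6) follows. This proves Proposition 1 and Theorem 3. ∎

## 5 The Algorithms

We return to the original problem. Fix a feasible plan $S^*$, and write $F^*$, $C^*$ and $\tau^*$ for its costs and route lengths.

The initial plan comes from the path reduction of [2]. We combine it with the fact that the one-stage problem on a tree, with nonnegative lengths, demands and opening costs, is solvable exactly in polynomial time [14].

**Lemma 7.** *For every fixed $\varepsilon>0$, a feasible plan of total cost at most $(1+\varepsilon)(F^*+3C^*)$ can be found in polynomial time, without knowing $S^*$.*

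*Proof.* For a sequence $\pi=(i_1,\dots,i_k)$ with $i_r\in M_r$, let $g(\pi)$ be its opening cost and $c(\pi)$ its length. Let $b_{\min}$ be the least positive demand.

For each $i\in M_1$ and each number $t=b_{\min}(1+\varepsilon)^s\le\sum_jb_j$, $s=0,1,\dots$, find a sequence starting at $i$ that minimizes $g(\pi)+tc(\pi)$. This is a shortest path problem. Attach a new leaf to $i$ by an edge of length $c(\pi)$, and give it opening cost $g(\pi)$. Solve the one-stage problem with these leaves as sites, and open the corresponding sequences. The resulting plan costs no more than the one-stage optimum.

To bound this optimum, group the customers by the last facility of their routes in $S^*$. In each group take the shortest sequence $\pi=(i_1,\dots,i_k)$ used by the group. Sequences of different groups share no facility. Each customer $j$ of the group satisfies

$$c(j,i_1)+c(\pi)\le c(j,i_k)+2c(\pi)\le3\tau^*(j).$$

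Serve the group from the leaf for $i_1$ and the largest $t$ not exceeding the group's demand. Compared with using $\pi$, this loses a factor of at most $1+\varepsilon$. ∎

Let $\sigma=1/\lceil104/\varepsilon\rceil$, and let $\gamma_0$ be the constant of Theorem 3 for the accuracy $\sigma^4$. Let $\mathcal B$ be a set of polynomially many budgets such that every plan $K$ has $F(K)\le B\le2F(K)$ for some $B\in\mathcal B$. Zero and a range of powers of two suffice.

**Algorithm $\mathcal A$**

**Step 1.** Apply Lemma 7 with accuracy 1 and all opening costs divided by $\sigma$. This gives a plan $S_0$ with

$$F(S_0)/\sigma+C(S_0)\le2F^*/\sigma+6C^*. \tag{11}$$

Put $S=S_0$ and $\tau_0=\tau_{S_0}$.

**Step 2.** Root the tree at any node. The *scale* of a customer with $\tau_0(j)>0$ is the power of two $L_j$ with $L_j/2<\tau_0(j)\le L_j$. For a scale $L$ and a point $p$ whose depth is a multiple of $\sigma L$, let $J(L,p)$ be the set of customers of scale $L$ that lie in the subtree of $p$ within distance $2L$ of it. Let $b(L,p)$ be their demand. Perform Step 3 for each nonempty set $J(L,p)$ in turn, and then return $S$.

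**Step 3.** For each $j\in J(L,p)$ and each integer $t\ge0$ with $(t+2)\sigma L\le\tau_S(j)$, create a probe $(j,t\sigma L)$. Its reward is $b_j\sigma L$ at level 1 and zero at the other levels. For every $i\in M_k$ and $B\in\mathcal B$, find a $(\gamma_0,\sigma^4)$-solution $S'$ with root $(i,k+1)$, budget $B$ and horizon $L$. If one of them satisfies

$$\sum_{j\in J(L,p)}b_j\bigl(\tau_S(j)-\tau_{S\cup S'}(j)\bigr)\ge\sigma^4L\,b(L,p)+F(S')/\sigma, \tag{12}$$

add it to $S$ and repeat Step 3.

*Proof of Theorem 1.* A customer lies in at most $3/\sigma$ sets $J(L,p)$. For each set at most $\sigma^{-4}$ plans are added. So the running time is polynomial.

The quantity $F(S)/\sigma+C(S)$ never increases. By (11),

$$F(S)\le2F^*+6\sigma C^*. \tag{13}$$

Call a customer *improvable* if $\tau_0(j)>0$ and $\tau^*(j)\le(1-\sigma)\tau_0(j)$. Every other customer has $\tau_S(j)\le\tau^*(j)/(1-\sigma)$.

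For an improvable customer of scale $L$, view its route in $S^*$ as a walk in the tree, and take a state at which this walk is highest. Let $p$ be the nearest point at or above it whose depth is a multiple of $\sigma L$. Then $j\in J(L,p)$. Group the improvable customers by $L$, by $p$, and by the remaining route length at this state, rounded down to a multiple of $\sigma L$. Each pair $(L,p)$ has at most $2/\sigma$ groups.

Let $S_Y$ be the union of the routes of a group $Y$. If two improvable customers $j,j'$ share a facility, Remark 2 gives

$$\tau_0(j)\le\tau_0(j')+\tau^*(j)+\tau^*(j'),$$

and hence $\sigma\tau_0(j)\le2\tau_0(j')$. So a facility is used by improvable customers of at most $1+\log_2(4/\sigma)\le1/\sigma$ scales. For each scale, $p$ is one of at most $3/\sigma$ points above that facility. Therefore

$$\sum_YF(S_Y)\le6\sigma^{-3}F^*. \tag{14}$$

In a group $Y$, choose the customer whose highest state has least level, and let $i$ be the last site of its route. Any $j\in Y$ can follow its own route to its highest state, move at most $2\sigma L$, and continue along the chosen route. So

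$$d_{S_Y}\bigl((j,1),(i,k+1)\bigr)\le\tau^*(j)+3\sigma L .$$

Consider the last execution of Step 3 for the pair $(L,p)$ of $Y$, with this $i$ and with $F(S_Y)\le B\le2F(S_Y)$. Counting the rewarded probes of each customer gives

$$R_0(S_Y)\ge\sum_{j\in Y}b_j\bigl(\tau_S(j)-\tau^*(j)-6\sigma L\bigr).$$

The total probe weight is at most $L\,b(L,p)$.

Suppose $S'$ rewards $n_j\ge1$ probes of $j$ with slack $\sigma^4L$. The least of their indices $t$ satisfies $(t+n_j+1)\sigma L\le\tau_S(j)$, and $\tau_{S\cup S'}(j)\le(t+1)\sigma L$. So the left side of (12) is at least $R_{\sigma^4L}(S')$. Since (12) does not hold, (1) gives

$$\sum_{j\in Y}b_j\bigl(\tau_S(j)-\tau^*(j)-6\sigma L\bigr)\le2\sigma^4L\,b(L,p)+2\gamma_0F(S_Y)/\sigma .$$

This remains true as $S$ grows.

Now sum over all groups. The first terms on the right total at most $12\sigma^2\sum_jb_jL_j$, and $\sum_jb_jL_j\le2C(S_0)$. Using (14) and then (11), we obtain

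$$\begin{aligned}C(S)&\le\frac{C^*}{1-\sigma}+16\sigma C(S_0)+12\gamma_0\sigma^{-4}F^*\\&\le(1+98\sigma)C^*+(32+12\gamma_0\sigma^{-4})F^* .\end{aligned}$$

Adding (13) proves the theorem with $\gamma(\varepsilon)=34+12\gamma_0\sigma^{-4}$. ∎

**Algorithm $\tilde{\mathcal A}$.** Put $\gamma=\gamma(1)$. Run Algorithm $\mathcal A$ with $\varepsilon=1$, and the algorithm of Lemma 7 with $\varepsilon=1/(6\gamma)$. Return the cheaper plan.

*Proof of Theorem 2.* Let $S^*$ be optimal. Average the two guarantees with weights $1/\gamma$ and $1-1/\gamma$. The cheaper plan costs at most

$$\Bigl(1+\frac1{6\gamma}\Bigr)\Bigl(2F^*+\Bigl(3-\frac1\gamma\Bigr)C^*\Bigr)\le\Bigl(3-\frac1{2\gamma}\Bigr)(F^*+C^*).$$

So $\delta_0=1/(2\gamma)$ suffices. ∎

Theorem 1 also applies when the opening costs are limited by a budget.

**Corollary 1.** *Fix $\varepsilon\in(0,1]$. Let $B>0$ be a budget that admits a feasible plan on the given tree, and let $C_B$ be the least transportation cost of such a plan. In polynomial time one can find a feasible plan with $C(S)\le(1+\varepsilon)C_B$ and $F(S)\le8\gamma(\varepsilon/2)B/\varepsilon$.*

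*Proof.* Put $\gamma=\gamma(\varepsilon/2)$. Multiply the opening costs by $t>0$ and apply Theorem 1. This gives

$$tF(S)+C(S)\le t\gamma B+(1+\varepsilon/2)C_B .$$

If $C_B>0$, both claims hold when $\varepsilon C_B/4\le t\gamma B\le\varepsilon C_B/2$. If $C_B=0$, they hold when $t\gamma B$ is less than $b_{\min}$ times the shortest edge length. Try the polynomially many powers of two in the relevant range. Among the plans that satisfy the bound on $F$, return one with least $C$. ∎

## 6 Conclusion

We considered the multistage facility location problem on a tree when the number of stages is part of the input. For each fixed $\varepsilon$, a polynomial algorithm attains the factor $1+\varepsilon$ on the transportation cost together with a constant factor on the opening cost. This yields a ratio below 3 for the total cost, uniformly in the number of stages.

The constant $\gamma(\varepsilon)$ grows very quickly, because each round of the recursion needs an exponentially finer accuracy. It would be interesting to obtain a moderate constant, and with it a substantial value of $\delta_0$. The main question left by our method is whether the factor on the opening cost can also be reduced to $1+\varepsilon$. Another is whether Theorem 1 extends to networks of bounded treewidth and to planar networks.
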